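\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PPt}{\tilde{\mathbb{P}}}
\newcommand{\Lt}{\tilde{L}}
\newcommand{\Pt}{\tilde{P}}
\newcommand{\Tt}{\tilde{T}}
\newcommand{\ct}{\tilde{c}}
\newcommand{\qt}{\tilde{q}}
\newcommand{\mut}{\tilde{\mu}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\de}{\delta}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Waiting times and relative entropy for finite
continuous-time Markov chains:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
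\maketitle

\begin{abstract}
Consider two stationary, irreducible, continuous-time Markov chains on a
finite set, with the same allowed jumps, sampled with time step $\de$.
Take $n$ symbols of the first chain and wait for them in an independent
realization of each chain. Chazottes, Giardin\`a and Redig proved that
the logarithm of the ratio of the two waiting times, divided by $n\de$,
converges almost surely to a constant, which tends to the relative entropy
rate as $\de\to0$. Their proof rests on the exponential law for hitting
times. We give a self-contained proof from a single inequality, obtained
in a few lines by counting. The same inequality gives the scaled cumulant
generating function on $(-1,1)$, the central limit theorem, and
almost-sure convergence along steps $\de_n\to0$ with
$n\de_n/\log n\to\infty$.
\end{abstract}

\section{Introduction}

In a sufficiently mixing sequence of symbols, the time needed to find a
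long word is roughly the inverse of its probability. Waiting times can
therefore be used to measure entropy. For Markov chains this goes back to
Wyner and Ziv \cite{WZ}, and almost-sure convergence is due to Shields
\cite{Sh}. Kontoyiannis \cite{Ko} allowed the word and the sequence to
come from different processes.

In continuous time the entropy of the sampled process, per unit time,
diverges as the time step vanishes. Chazottes, Giardin\`a and Redig
\cite{CGR} showed that for finite Markov chains the divergence cancels in
a {\em ratio} of two waiting times. Their main theorem is a law of large
numbers which identifies what remains as the relative entropy rate. They
deduce it, together with results on fluctuations, from Abadi's exponential
approximation of hitting times \cite{Ab} and its consequences in
\cite{ACRV,CR}.

The shortest alternative that we know is to use Kontoyiannis' argument;
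see \cite[Section 2]{CDJR} for an exposition, and \cite[Lemma 3.1]{CuR}.
It bounds each waiting time from below by a union bound. For the bound
from above, it cuts the sequence into blocks, multiplies the conditional
probabilities of missing the word in successive blocks, and estimates the
product for a suitable number of blocks.

Here we work with the ratio directly, and the block construction is not
needed. The union bound is linear in time. Hence the chance that one
waiting time is much shorter than the other is controlled by the
{\em mean} of the other. That mean is bounded by appending the word to a
sequence which has avoided it so far. This classical device is the one used by
Solov'ev \cite{So} and by Guibas and Odlyzko \cite{GO} to obtain exact
formulas, and we only need a crude form of it. Neither ingredient is new,
and the idea of comparing waiting times with likelihoods is taken from
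\cite{Ko,CGR}. Our contribution is to combine them into one symmetric
inequality, Proposition \ref{key}, which replaces all the hitting-time
theory behind the law of large numbers, the large deviations and the
central limit theorem of \cite{CGR}.

Section \ref{heur} explains the idea informally. Section \ref{main}
contains the three limit theorems. The proof of the main one is complete
in Subsection \ref{sec:lln}; the only limit theorems it uses are the
Borel--Cantelli lemma and the ergodic theorem for finite Markov chains. In
Section \ref{vary} we let the time step depend on the length of the word.
Numbered statements of \cite{CGR} are quoted from the arXiv version. Parts
of its two fluctuation theorems cannot hold as printed, and Remarks
\ref{rem:ld} and \ref{rem:clt} say what has to be changed.

\section{Heuristic approach}\label{heur}

This section only motivates the proof. Let a word of length $n$ have
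probabilities $q$ and $\qt$ in two independent stationary sequences, and
let $T$ and $\Tt$ be the positions where it first appears. If occurrences
at different positions were independent, $T$ and $\Tt$ would be geometric,
and we would have
\[
\Pr(\qt\,\Tt\le z)\le z\quad(z\ge0),\qquad \E(qT)=1 .
\]
Substituting $z=e^{-u}qT$ would give
$\Pr(\qt\,\Tt\le e^{-u}qT)\le e^{-u}$. By symmetry, $\log(\Tt/T)$ would
stay close to the log-likelihood ratio $\log(q/\qt)$.

Occurrences are in fact dependent, but we do not have to recover a
geometric law. The first relation only uses stationarity. In the second,
an upper bound of order $n$ is enough, because we are going to take
logarithms and divide by $n$.

\section{Main results: ratios of waiting times}\label{main}

\subsection{Relative entropy of two Markov chains}

Let $L$ and $\Lt$ be irreducible generators on a finite set $A$ with at
least two elements. Their stationary distributions are $\mu$ and $\mut$,
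and their escape rates are $c(x)=-L(x,x)$ and $\ct(x)=-\Lt(x,x)$. We write
$x\to y$ if $L(x,y)>0$. Throughout, except in Remark \ref{rem:general}, we
assume that the chains allow the same jumps:
\begin{equation}\label{same}
L(x,y)>0\iff\Lt(x,y)>0 .
\end{equation}
This includes the setting of \cite[Theorem 1]{CGR}, where
$\Lt(x,y)=L(x,y)\,\ct(x)/c(x)$.

Let $\PP$ and $\PPt$ be the stationary path measures, and let $X,Y,X'$ be
independent processes with laws $\PP,\PPt,\PP$. The symbols $\Pr$ and $\E$
refer to their joint law. By Girsanov's formula, the log-likelihood ratio
of $\PP$ to $\PPt$ on $[0,t]$, evaluated at $X$, is
\begin{equation}\label{girs}
\Sigma_t=\log\frac{\mu(X_0)}{\mut(X_0)}
+\sum_{\substack{0<s\le t\\ X_{s-}\ne X_s}}
\log\frac{L(X_{s-},X_s)}{\Lt(X_{s-},X_s)}
+\int_0^t\big(\ct(X_s)-c(X_s)\big)\,ds .
\end{equation}
The relative entropy rate $\s=\s(\PP|\PPt)=\lim_{t\to\infty}\E\Sigma_t/t$
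is thus
\begin{equation}\label{rate}
\s=\sum_{x\to y}\mu(x)L(x,y)\log\frac{L(x,y)}{\Lt(x,y)}
+\sum_x\mu(x)\big(\ct(x)-c(x)\big).
\end{equation}

\subsection{Law of large numbers}\label{sec:lln}

For $\de>0$ the sampled chains have transition matrices $P_\de=e^{\de L}$
and $\Pt_\de=e^{\de\Lt}$. By irreducibility all their entries are
positive. Let $\kappa_\de$ be the smallest of these entries, and put
\[
r_\de(x,y)=\log\frac{P_\de(x,y)}{\Pt_\de(x,y)},\qquad
s_\de=\sum_{x,y}\mu(x)P_\de(x,y)\,r_\de(x,y).
\]
The hitting time of a word $w\in A^n$ in a path $Z$ is
\[
T_w(Z)=\inf\{k\ge1:(Z_{(k+1)\de},\dots,Z_{(k+n)\de})=w\}.
\]
The waiting time $W_n^\de(X|Z)$ is $T_w(Z)$ for
$w=(X_\de,\dots,X_{n\de})$. We study
\[
R_n^\de=\log\frac{W_n^\de(X|Y)}{W_n^\de(X|X')} .
\]
The main theorem of \cite{CGR} is the following.

\begin{theorem}\label{lln}
For every $\de>0$, $R_n^\de/n\to s_\de$ almost surely. Moreover
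$s_\de=\de\,\s+O(\de^2)$ as $\de\to0$. Hence, the inner limit being almost
sure,
\[
\lim_{\de\to0}\lim_{n\to\infty}\frac1{n\de}
\log\frac{W_n^\de(X|Y)}{W_n^\de(X|X')}=\s(\PP|\PPt).
\]
\end{theorem}

As in \cite{CGR}, the step $\de$ is fixed before a null set is discarded,
and the outer limit is a limit of constants. All that we need to know
about hitting times is contained in the next inequality.

\begin{proposition}\label{key}
Let $\de>0$ and $w\in A^n$. Let
$q=\mu(w_1)\prod_{i=1}^{n-1}P_\de(w_i,w_{i+1})$, and define $\qt$ likewise
from $\mut$ and $\Pt_\de$. Then $T=T_w(X')$ and $\Tt=T_w(Y)$ are almost
surely finite, and for all $u\ge0$
\[
\Pr\Big(\Big|\log\frac{\Tt}{T}-\log\frac q{\qt}\Big|\ge u\Big)
\le\frac{2n}{\kappa_\de}\,e^{-u}.
\]
\end{proposition}

\begin{proof}
For $k\ge0$, the event $\{T>k\}$ is determined by
$X'_\de,\dots,X'_{(k+n)\de}$. Whatever these symbols are, the next $n$
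spell $w$ with probability at least $\kappa_\de q$, and if they do then
$T\le k+n$. So
\begin{equation}\label{append}
\kappa_\de\,q\,\Pr(T>k)\le\Pr(k<T\le k+n).
\end{equation}
Sum over $k\ge0$. Each value of $T$ is counted at most $n$ times on the
right, so $\E(qT)\le n/\kappa_\de$. The same holds for $\qt\,\Tt$.

By stationarity $\Pr(\Tt=k)\le\qt$ for every $k\ge1$, so
$\Pr(\qt\,\Tt\le z)\le z$ for all $z\ge0$. Since $T$ is independent of
$\Tt$,
\[
\Pr\big(\qt\,\Tt\le e^{-u}qT\big)\le e^{-u}\,\E(qT)
\le\frac n{\kappa_\de}\,e^{-u}.
\]
Exchange the two chains and add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lln}]
For $w=(X_\de,\dots,X_{n\de})$, the quantity $\log(q/\qt)$ equals
\[
S_n^\de=\log\frac{\mu(X_\de)}{\mut(X_\de)}
+\sum_{i=1}^{n-1}r_\de(X_{i\de},X_{(i+1)\de}).
\]
Since $X$ is independent of $(Y,X')$, Proposition \ref{key} gives
\begin{equation}\label{tail}
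\Pr\big(|R_n^\de-S_n^\de|\ge u\,\big|\,X\big)
\le\frac{2n}{\kappa_\de}\,e^{-u}.
\end{equation}
Take $u=3\log n$. By the Borel--Cantelli lemma,
$R_n^\de-S_n^\de=O(\log n)$ almost surely. By the ergodic theorem,
$S_n^\de/n\to s_\de$ almost surely. This proves the first assertion.

For the second, let $d$ be the least number of jumps leading from $x$ to
$y$. Then $L^k(x,y)=0$ for $k<d$ and $L^d(x,y)>0$, so the exponential
series reads
\begin{equation}\label{power}
P_\de(x,y)=\de^{d}\Big(\frac{L^d(x,y)}{d!}+O(\de)\Big).
\end{equation}
By \eqref{same}, the series for $\Pt_\de(x,y)$ starts with the same power
of $\de$. The powers cancel in the quotient, so $r_\de(x,y)$ extends
analytically to $\de=0$, with
\begin{equation}\label{rzero}
r_0(x,y)=\log\frac{L(x,y)}{\Lt(x,y)}\ \text{ if }x\to y,\qquad
r_\de(x,x)=\de\big(\ct(x)-c(x)\big)+O(\de^2).
\end{equation}
Inserting $P_\de=I+\de L+O(\de^2)$ in the definition of $s_\de$, we get
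\[
s_\de=\sum_x\mu(x)\,r_\de(x,x)
+\de\sum_{x\to y}\mu(x)L(x,y)\,r_0(x,y)+O(\de^2)
=\de\,\s+O(\de^2).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:general}
Assumption \eqref{same} was used only in the last paragraph. Without it
the two distances $d$ and $\tilde d$ may differ, and
$r_\de(x,y)=(d-\tilde d)\log\de+O(1)$. Pairs with $d\ge2$ then contribute
$O(\de^2|\log\de|)$ to $s_\de$. So $s_\de/\de\to\s$ for any two
irreducible generators on $A$, with $\s=+\infty$ if some jump of $X$ is
forbidden for $Y$. In particular $\PPt$ may be the time reversal of $\PP$,
in which case $\s$ is the entropy production rate.
\end{remark}

\begin{remark}
We shall not need this, but one more line removes the factor $n$, which the
block argument does not do. In the event used for \eqref{append}, suppose
$T=k+j$ with $1\le j\le n$. The last $n-j$ symbols of the appended word
come after the first occurrence has ended, and each has conditional
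probability at most $1-\kappa_\de$. Thus
\[
\kappa_\de\,q\,\Pr(T>k)\le\sum_{j=1}^n(1-\kappa_\de)^{n-j}\Pr(T=k+j).
\]
Summing over $k$ gives $\E(qT)\le\kappa_\de^{-2}$, so Proposition
\ref{key} also holds with the bound $2\kappa_\de^{-2}e^{-u}$.
\end{remark}

\subsection{Large deviations}

The decay $e^{-u}$ in \eqref{tail} controls exponential moments of every
order $|p|<1$. To state the consequence, define
\[
\cE^\de(p)=\lim_{n\to\infty}\frac1{n\de}\log\E\,e^{pS_n^\de},\qquad
\cE(p)=\cE^0(p)=\lim_{t\to\infty}\frac1t\log\E\,e^{p\Sigma_t}.
\]

\begin{theorem}\label{ld}
For $\de>0$ and $|p|<1$, the limit
\[
\cF^\de(p)=\lim_{n\to\infty}\frac1{n\de}
\log\E\bigg[\Big(\frac{W_n^\de(X|Y)}{W_n^\de(X|X')}\Big)^p\bigg]
\]
exists and equals $\cE^\de(p)$. It is finite and real-analytic in $p$, and
$\cF^\de(p)\to\cE(p)$ as $\de\to0$.
\end{theorem}

We first treat the likelihood ratios, by the standard method of tilted
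matrices; see \cite[Section 3.1]{DZ}.

\begin{lemma}\label{tilt}
The limits defining $\cE^\de(p)$ exist for all $\de\ge0$ and $p\in\R$, and
$(\de,p)\mapsto\cE^\de(p)$ is real-analytic on $[0,\infty)\times\R$. For
each $p$ there is $C_p<\infty$ such that
\begin{equation}\label{mgf}
\E\,e^{pS_n^\de}\le C_p\,e^{n\de\,\cE^\de(p)}
\qquad(n\ge1,\ 0<\de\le1).
\end{equation}
\end{lemma}

\begin{proof}
The matrix with entries $P_\de(x,y)e^{pr_\de(x,y)}$ is analytic in
$(\de,p)$ and equals $I$ at $\de=0$. We can therefore write it as
$I+\de G_{\de,p}$ with $G_{\de,p}$ analytic. By \eqref{rzero},
\begin{align*}
G_{0,p}(x,y)&=L(x,y)^{1+p}\,\Lt(x,y)^{-p}\quad\text{if }x\to y,\\
G_{0,p}(x,x)&=-c(x)+p\big(\ct(x)-c(x)\big),
\end{align*}
and the other entries of $G_{0,p}$ vanish. Let $m_p$ be the row vector
with entries $\mu(x)^{1+p}\mut(x)^{-p}$, and $\one$ the column vector of
ones. Then
\begin{equation}\label{matrix}
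\E\,e^{pS_n^\de}=m_p\,(I+\de G_{\de,p})^{n-1}\one,\qquad
\E\,e^{p\Sigma_t}=m_p\,e^{tG_{0,p}}\one .
\end{equation}
The first identity is a sum over words. The second is the Feynman--Kac
formula. Indeed, by \eqref{girs}, both sides are obtained by giving a path
$\omega$ with successive states $x_0,\dots,x_k$ the weight
\[
m_p(x_0)\prod_{j=1}^kG_{0,p}(x_{j-1},x_j)\,
\exp\int_0^tG_{0,p}(\omega_s,\omega_s)\,ds,
\]
integrating over the jump times, and summing over $k$ and the states.

For $\de\ge0$ the matrix $G_{\de,p}$ is irreducible and nonnegative off
the diagonal. By the Perron--Frobenius theorem it has a unique eigenvalue
$\lambda(\de,p)$ of largest real part. This eigenvalue is real and
algebraically simple, and has a positive eigenvector $v$, which we
normalize to have sum $1$. By simplicity, $\lambda$ and $v$ are analytic
in $(\de,p)$; see \cite[Chapter II]{Ka}. Using
$v/\max v\le\one\le v/\min v$ in \eqref{matrix}, we find
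\[
\cE^\de(p)=\frac1\de\log\big(1+\de\lambda(\de,p)\big)\quad(\de>0),
\qquad\cE^0(p)=\lambda(0,p).
\]
This function is analytic, also at $\de=0$. The same comparison gives
\eqref{mgf}, because $v$ and $\cE^\de(p)$ are continuous in
$\de\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ld}]
Put $D=R_n^\de-S_n^\de$. By \eqref{tail},
\[
\E\big(e^{|pD|}\,\big|\,X\big)
\le1+\frac{2n}{\kappa_\de}\int_0^\infty|p|\,e^{(|p|-1)u}\,du
\le K_n:=\frac{2n}{\kappa_\de(1-|p|)} .
\]
By the Cauchy--Schwarz inequality,
$\E(e^{pD}|X)\,\E(e^{-pD}|X)\ge1$. Hence $\E(e^{pD}|X)$ lies between
$1/K_n$ and $K_n$. As $S_n^\de$ is a function of $X$,
\[
K_n^{-1}\,\E\,e^{pS_n^\de}\le\E\,e^{pR_n^\de}\le K_n\,\E\,e^{pS_n^\de}.
\]
So $\cF^\de(p)=\cE^\de(p)$, and Lemma \ref{tilt} gives the rest.
\end{proof}

\begin{remark}\label{rem:ld}
Theorem 4 of \cite{CGR} also asserts that $\cF^\de(p)=\infty$ for
$|p|\ge1$. This part is incorrect. By \eqref{append},
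$\Pr(T>jn)\le(1-\kappa_\de q)^j$ for all integers $j\ge0$, and
$q\ge\kappa_\de^n$. So every positive moment of $T$ grows at most
exponentially in $n$, uniformly in the word, and the same is true of
$\Tt$. Since $T,\Tt\ge1$, it follows that
$\limsup_n n^{-1}\log\E\,e^{pR_n^\de}<\infty$ for every real $p$. For all
moments of a single waiting time, see \cite[Theorem A]{CuR}.
\end{remark}

\subsection{Central limit theorem}

\begin{theorem}\label{clt}
For every $\de>0$, $(R_n^\de-ns_\de)/\sqrt n$ converges in distribution to
the normal law $\mathcal N(0,\sigma_\de^2)$, where
$\sigma_\de^2=\lim_n\Var(S_n^\de)/n\ge0$. Moreover
\[
\lim_{\de\to0}\frac{\sigma_\de^2}{\de}=\theta^2,
\qquad\text{where}\quad
\theta^2=\lim_{t\to\infty}\frac{\Var(\Sigma_t)}t .
\]
\end{theorem}

\begin{proof}
Since $R_n^\de-S_n^\de=O(\log n)$ almost surely, we may replace $R_n^\de$
by $S_n^\de$, to which Nagaev's spectral argument \cite{Na} applies. Fix
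$\de>0$. The matrix $I+\de G_{\de,0}=P_\de$ has the simple eigenvalue $1$,
and its other eigenvalues have modulus less than $1$. This gap persists
for complex $p$ in a small disc around $0$. Thus, by \eqref{matrix},
\begin{equation}\label{gap}
\E\,e^{pS_n^\de}=e^{n\de\,\cE^\de(p)}\big(a(p)+o(1)\big)
\end{equation}
uniformly in that disc, where $a$ is analytic and $a(0)=1$. We take
logarithms on a smaller disc and differentiate at $0$, as Cauchy's
estimates allow. Since $\E S_n^\de=ns_\de+O(1)$, this gives
\begin{equation}\label{deriv}
s_\de=\de\,\partial_p\cE^\de(0),\qquad
\sigma_\de^2=\de\,\partial_p^2\cE^\de(0).
\end{equation}
Setting $p=i\xi/\sqrt n$ in \eqref{gap}, we see that the characteristic
function of $(S_n^\de-ns_\de)/\sqrt n$ tends to
$e^{-\sigma_\de^2\xi^2/2}$.

The matrix $G_{0,0}=L$ has the simple eigenvalue $0$, and its other
eigenvalues have negative real part. So the same argument, applied to the
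second identity in \eqref{matrix}, gives $\theta^2=\partial_p^2\cE^0(0)$.
By Lemma \ref{tilt}, $\partial_p^2\cE^\de(0)$ is continuous at $\de=0$,
which finishes the proof.
\end{proof}

\begin{remark}\label{rem:clt}
Theorem 5 of \cite{CGR} is printed with the centering $n\s$ and with
$\sigma_\de^2/\de^2$. Theorem \ref{clt} shows that these should read
$ns_\de$ and $\sigma_\de^2/\de$.
\end{remark}

\section{Letting the time step vary}\label{vary}

In Proposition \ref{key} the step enters the bound only through
$\kappa_\de$, so the two limits in Theorem \ref{lln} are easy to take
together. Theorem 3 of \cite{CGR} gives convergence in probability when
$\de_n\to0$ and $n\de_n^2/\log n\to\infty$. We obtain almost-sure
convergence under a weaker condition.

\begin{theorem}\label{joint}
Let $\de_n>0$ satisfy $\de_n\to0$ and $n\de_n/\log n\to\infty$. Then,
almost surely,
\[
\lim_{n\to\infty}\frac1{n\de_n}
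\log\frac{W_n^{\de_n}(X|Y)}{W_n^{\de_n}(X|X')}=\s(\PP|\PPt).
\]
\end{theorem}

\begin{proof}
By \eqref{power} and its analogue for $\Pt_\de$, there is $b>0$ with
$\kappa_\de\ge b\,\de^{|A|}$ for $0<\de\le1$. For large $n$ we have
$1/n\le\de_n\le1$. Taking $u=(|A|+3)\log n$ in \eqref{tail} and using the
Borel--Cantelli lemma, we get, almost surely,
\[
R_n^{\de_n}-S_n^{\de_n}=O(\log n)=o(n\de_n).
\]
We have $\cE(0)=0$, and $\cE'(0)=\lim_{\de\to0}s_\de/\de=\s$ by
\eqref{deriv} and Lemma \ref{tilt}. Given $\varepsilon>0$, we can
therefore choose $p>0$ such that
$\cE(\pm p)<\pm p\,\s+p\varepsilon/2$. For large $n$ these two
inequalities also hold with $\cE^{\de_n}$ in place of $\cE$. Markov's
inequality and \eqref{mgf} then give
\[
\Pr\big(|S_n^{\de_n}-n\de_n\s|\ge\varepsilon n\de_n\big)
\le(C_p+C_{-p})\,e^{-p\varepsilon n\de_n/2}.
\]
This is summable, and the Borel--Cantelli lemma completes the proof.
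\end{proof}

\begin{remark}
Proposition \ref{key} holds for every word, so it also applies to the
shadowing problem of \cite[Section 4]{CGR}. For any fixed path $\gamma$ in
$A$ and any fixed $\de>0$, the choice $u=3\log n$ gives, almost surely,
\[
\log\frac{W_n^\de(\gamma|Y)}{W_n^\de(\gamma|X')}
=\sum_{i=1}^{n-1}r_\de(\gamma_{i\de},\gamma_{(i+1)\de})+O(\log n).
\]
The behaviour of this deterministic sum depends on the regularity of
$\gamma$, and we do not study it here.
\end{remark}

\end{document}
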